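# EDGE-CORRECTED GAUSSIAN LIMIT EXPERIMENTS FOR GAUSSIAN RANDOM FIELDS ON A LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-mean stationary Gaussian field on $\mathbb Z^d$, $d\ge2$, is observed on a window of $n$ sites. The window may have any shape, provided its boundary layer of width $k$ holds $O(kn^{1-\xi})$ sites. The log spectral density lies in a Hölder ball of smoothness $s>d/2$, and $\xi>1/(2s)$. I prove that in every such dimension the sample is asymptotically equivalent, in Le Cam's sense, to a two-stage Gaussian experiment built on the exact Fisher information. If also $\xi>d/(4s+2d)$, it is equivalent to observing the cepstral coefficients with independent Gaussian errors, the precision at a nonzero lag being the number of pairs of sites at that lag. For cubes this covers every $s>d/2$ when $d\le4$. For cubes with $d\ge5$ it covers $s>d(d-2)/4$, and this is sharp: if $d/2<s\le d(d-2)/4$, no Gaussian shift model that is linear in the log spectrum is equivalent to the sample.

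**Keywords:** Spatial data, spectral density, edge effect, asymptotic equivalence, cepstrum, Bootstrap.

**AMS subject classifications:** Primary 62M30, 62B15; secondary 62M15, 62G20.

## 1. INTRODUCTION

Spectral inference for time series rests on a simple approximation: the sample behaves like the log spectrum observed in white noise. Images, geophysical grids and space-time records have a much larger boundary. Since Guyon (1982), a good part of spatial spectral analysis has dealt with the resulting bias, one estimator at a time.

This paper asks what statistical experiment a lattice sample amounts to once its boundary is taken into account. The answer applies at once to all decision problems with bounded loss, including those in which the smoothing is chosen from the data.

Let $\{X_t:t\in\mathbb Z^d\}$, $d\ge2$, be a real stationary Gaussian field with mean zero and spectral density $f$ on $[-\pi,\pi]^d$. It is observed on a set $N$ of $n$ sites. Write $|l|=\max_r|l_r|$ for lags, and let
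$$n(l)=\#\{t\in N:t+l\in N\}$$
be the *lag counts*. Let $\rho(t)$ be the distance from $t$ to $N^c$ if $t\in N$, and the distance from $t$ to $N$ otherwise. The windows are restricted only through the size of their boundary.

**A.1.** *There are constants $\xi>0$ and $c_1>0$ such that, with $\varepsilon=c_1n^{-\xi}$,*
$$\#\{t\in\mathbb Z^d:\rho(t)\le k\}\le\varepsilon nk\qquad\text{for }1\le k\le1/\varepsilon .$$

Rectangles whose sides are at least of order $n^\xi$ satisfy A.1. So do the lattice points in dilations of a bounded Lipschitz domain, with $\xi=1/d$. Assumption A.1 implies
$$0\le n-n(l)\le\varepsilon n|l|\qquad\text{for all }l.\tag{1}$$

Whittle's (1954) periodogram divides the sum of lagged products by $n$, so its relative bias at lag $l$ is $1-n(l)/n$. Guyon (1982) divided by $n(l)$ instead. Dahlhaus and Künsch (1987) tapered the data, and Robinson and Vidal-Sanz (2006) truncated Guyon's periodogram. Vidal-Sanz (2009) smoothed the truncated periodogram with a data-dependent matrix, and proposed a white noise description of the estimation error and a Gaussian multiplier Bootstrap. That paper is my starting point, although none of its theorems is used below.

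For $d=1$, Golubev, Nussbaum and Zhou (2010) proved equivalence to white noise above smoothness $1/2$. They bracket the series between periodic ones by adding or deleting a few observations, whereas in space a single layer already has order $n^{1-1/d}$ sites. Butucea, Meister and Rohde (2024) gave a Gaussian approximation for covariance models close to a linear space of dimension $K$, assuming $K^{10}\log n=o(n)$. Here about $n^{d/(2s)}$ lags carry information, so their condition would require $s>5d$. The bound $s>d/2$ used below is the usual one in equivalence theory; see Brown and Zhang (1998) and Reiß (2008). I know of no earlier work that identifies the limit experiment of a lattice field when the edge matters.

Section 2 introduces two Gaussian experiments. Section 3 states when the sample is equivalent to each of them. Section 4 draws a consequence for automatic smoothing and the Bootstrap. All proofs are in the Appendix.

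## 2. EDGE-CORRECTED GAUSSIAN EXPERIMENTS

The parameter is $\theta=\log\{(2\pi)^df\}$. For a periodic function $u$, let $u_l$ be its Fourier coefficients and $\|u\|_p$ its norm for normalized Lebesgue measure. The $\theta_l$ are the cepstral coefficients; see McElroy and Holan (2014) for their use in spatial models. Put $T(u)=(u_{t-t'})_{t,t'\in N}$. The sample is then the experiment
$$\mathcal E_n:\qquad X\sim\mathcal N\big(0,T(e^\theta)\big).$$

Let $E_k(u)$ be the uniform distance from $u$ to the trigonometric polynomials of degree less than $k$ in each variable. Set $\|u\|_{(s)}=\|u\|_\infty+\sup_{k\ge1}k^sE_k(u)$, which is one of the equivalent Hölder–Zygmund norms.

**A.2.** *The parameter ranges over $\Theta=\{\theta\text{ real and even}:\|\theta\|_{(s)}\le L\}$, where $L>0$, $s>d/2$ and $\xi>1/(2s)$.*

When $\xi=1/d$, the last two inequalities coincide.

The deficiency of $(P_\theta)$ with respect to $(Q_\theta)$ is $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV}$. The infimum is over Markov kernels, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Le Cam's distance $\Delta$ is the larger of the two deficiencies. It bounds the difference between the attainable risks for every loss with values in $[0,1]$ (Le Cam and Yang, 2000).

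### 2.1. The lag-count model

Choose one lag from each pair $\{l,-l\}$ with $n(l)>0$. Let $\mathcal G_n$ be the experiment with independent observations
$$Y_0\sim\mathcal N(\theta_0,\,2/n),\qquad Y_l\sim\mathcal N\big(\theta_l,\,1/n(l)\big),\quad l\ne0 .\tag{2}$$
Its Fisher information is the bilinear form
$$J_*(u,v)=\tfrac12\sum_{l\in\mathbb Z^d}n(l)u_lv_l=\tfrac12\operatorname{tr}\{T(u)T(v)\}.$$
Guyon's divisors thus reappear as precisions, and they do not depend on $f$.

### 2.2. The two-stage model

The exact Fisher information of the sample is
$$J_\theta(u,v)=\tfrac12\operatorname{tr}\{T(e^\theta)^{-1}T(e^\theta u)\,T(e^\theta)^{-1}T(e^\theta v)\}.$$
It equals $J_*$ when $\theta$ is constant.

Let $V_k$ be the space of real even trigonometric polynomials of degree at most $k$ in each variable, and let $\Pi_k$ be the Fourier projection onto it. Fix $\mu$ with $1/(2s)<\mu<\min(\xi,1/d)$, and put
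$$M=\lfloor n^\mu\rfloor,\qquad m=\lfloor n^{1/(2s+d)}\rfloor,\qquad V=V_M,\qquad\bar\theta=\Pi_M\theta .$$
For an inner product $J$ on $V$, I write $\mathsf G(J)$ for an observation with law $\mathcal N(\bar\theta,J^{-1})$. Fix a finite $n^{-1}$-net $\Theta_n\subset\Theta$ for the uniform norm.

The experiment $\mathcal H_n$ has two stages.

1. Observe $Y'=\mathsf G(J_*/2)$. Let $\hat\theta$ be a point of $\Theta_n$ nearest to $\Pi_mY'$ in the uniform norm.
2. Given $Y'$, observe $Y''=\mathsf G(J_{\hat\theta}-J_*/2)$.

Lemma 1 shows that both forms are positive definite for large $n$. The first stage locates $\theta$, and the second supplies the rest of the exact information at that location.

## 3. MAIN RESULTS

The first theorem holds in every dimension $d\ge2$.

**Theorem 1** *Assume A.1 and A.2. Then $\Delta(\mathcal E_n,\mathcal H_n)=O(n^{-c})$ for some $c>0$.*

Under one more condition, the exact information can be replaced by the lag counts.

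**A.3.** $\xi>d/(4s+2d)$.

**Theorem 2** *Assume A.1 to A.3. Then $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c})$ for some $c>0$.*

For $\xi=1/d$, assumption A.3 reads $s>d(d-2)/4$. This follows from $s>d/2$ when $d\le4$, so planar, volume and space-time data need no extra smoothness.

Under these assumptions the shape of the window matters only through its lag counts. For instance, let $N_1$ and $N_2$ be dilated planar triangles. The windows $N_1\times N_2$ and $N_1\times(-N_2)$ in $\mathbb Z^4$ have the same lag counts, as in the covariogram examples of Bianchi (2005). Neither is a translate or a point reflection of the other, yet they give asymptotically equivalent experiments for all $s>2$.

The counts in (2) cannot in general be replaced by $n$. On a cube, that replacement gives a model at positive limiting distance from the sample when $d/2<s\le d^2/4$; this is checked at the end of the Appendix. An example is $d=3$, $s=2$, the setting of second-order kernels, where Theorem 2 applies.

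Next I show that A.3 is sharp on cubes, even if the covariance in (2) may be chosen freely. Call an experiment a *linear Gaussian model* if it consists in observing $A\theta$ plus Gaussian white noise on a separable Hilbert space, where $A$ is any known linear map.

**Theorem 3** *Let $N=\{1,\dots,n_1\}^d$, and assume A.2 with $\xi=1/d$.*

1. *If $s>d(d-2)/4$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*
2. *If $s\le d(d-2)/4$, then $\liminf\Delta(\mathcal E_n,\mathcal L_n)>0$ for every sequence $\mathcal L_n$ of linear Gaussian models. If $s<d(d-2)/4$, the lower limit is at least $1/2$.*

The threshold has a simple heuristic explanation. The boundary changes the information at lag $l$ in two ways. It removes pairs of sites, which is a relative loss of order $\varepsilon|l|$ that does not depend on $f$. It also hides neighbours that would have served to whiten the data, which is a relative change of order $\varepsilon$ that does depend on $f$. The counts absorb the first effect. The second accumulates over the $m^d$ estimable coefficients, and becomes visible when $\varepsilon m^{d/2}$ does not vanish.

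The proof of Theorem 1 places the sample and a Gaussian shift on the same Wiener space and compares their drifts. It borrows the following ideas:

- the drift representation of Föllmer (1985), and the martingale embeddings of Eldan, Mikulincer and Zhai (2020);
- Girsanov's theorem as a tool for equivalence, as in Dalalyan and Reiß (2007);
- the coarse-to-fine ordering of Brown, Carter, Low and Zhang (2004);
- Nussbaum's (1996) two-step use of pilot estimators, with the sample split by added noise as in Rasines and Young (2023).

The pilot is not independent of the rest of the data. I deal with this by defining the embedding through a minimax criterion, so that it can be compared with one that knows the true spectrum.

Nothing is claimed for $s\le d/2$, for non-Gaussian fields, or for an unknown mean. Theorem 3 does not exclude shift models with a nonlinear drift.

## 4. BOOTSTRAP AND AUTOMATIC SMOOTHING

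Under A.1 to A.3, Theorem 2 provides a randomized statistic $(\tilde Y_l)$ whose law is within $O(n^{-c})$ of (2), uniformly on $\Theta$. Set $\tilde Y_{-l}=\tilde Y_l$. For an even lag window $k$ and a smoothing matrix $S$, define
$$\tilde\theta_S(\lambda)=\sum_{|l|\le M}k(S^{-1}l)\,\tilde Y_l\,e^{il\cdot\lambda}.$$
Let $\theta_S$ be the same sum with $\theta_l$ in place of $\tilde Y_l$. Let $Z^*_S$ be the same sum with simulated errors of model (2) in place of $\tilde Y_l$.

Since the errors in (2) have a known law, the whole process $\tilde\theta_S(\lambda)-\theta_S(\lambda)$, indexed by $(\lambda,S)$, is within $O(n^{-c})$ of $Z^*_S(\lambda)$ in total variation. Take any countable family of matrices and any weights $w_S>0$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_S\|Z^*_S\|_\infty/w_S$. Then, for *every* data-dependent choice $\hat S$ from the family,
$$\inf_{\theta\in\Theta}\Pr\nolimits_\theta\big\{\|\tilde\theta_{\hat S}-\theta_{\hat S}\|_\infty\le q_\alpha w_{\hat S}\big\}\ge1-\alpha-O(n^{-c}).$$
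No convergence of $\hat S$ is needed. The band is for the smoothed log spectrum. The statistic $\tilde Y$ depends on $s$ and $L$, and I do not claim that it can be computed efficiently.

## APPENDIX

Assumptions A.1 and A.2 hold throughout, and $n$ is large. The positive constants $C$ and $c$ do not depend on $n$ or $\theta$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. I write $\mathcal E\approx\mathcal F$ for $\Delta(\mathcal E,\mathcal F)=O(n^{-c})$.

The notation $Z\prec a$ means that $E|Z|^p\le C_{p,\eta}(n^\eta a)^p$ for all $p\ge1$ and $\eta>0$, uniformly in all deterministic indices. This relation is preserved by products and by sums of polynomially many terms, and it absorbs logarithms.

I use the following standard facts.

- $\|T(u)\|\le\|u\|_\infty$ and $\|T(u)\|_F\le\sqrt n\|u\|_2$. The spectrum of $T(e^\theta)$ lies in $[e^{-L},e^L]$.
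- $\|u-\Pi_ku\|_2\le k^{-s}\|u\|_{(s)}$ and $\|u-\Pi_ku\|_\infty\le Ck^{-s}\log^d(k+1)\|u\|_{(s)}$. In particular, $\|\theta-\bar\theta\|_\infty\le n^{-1/2-c}$.
- $\|uv\|_{(s)}\le C\|u\|_{(s)}\|v\|_{(s)}$, so $\|e^\theta\|_{(s)}\le C$. Since $s>1$, the functions $e^\theta$ are uniformly Lipschitz.

Fix $\kappa$ with $1/4<\kappa<s/(2s+d)$, and put $\delta=n^{-\kappa}$. Under A.3, take also $\kappa>1/2-\xi$; this is possible because $1/2-s/(2s+d)=d/(4s+2d)$.

### Part 1. Lemmas

**Lemma 1** *Uniformly in $\theta\in\Theta$ and $u,v\in V$:*

*(a) both $J_\theta(u,u)$ and $J_*(u,u)$ equal $\frac n2(1+o(1))\|u\|_2^2$;*

*(b) $|J_\theta(u,v)-J_*(u,v)|\le C\varepsilon n\log n\,\|u\|_\infty\|v\|_2$.*

**Proof.** On $\ell^2(\mathbb Z^d)$, let $\Lambda_u$ be the matrix $(u_{x-y})$, let $P$ be the projection onto $\ell^2(N)$, and let $P^\perp=I-P$. Put $\varphi=e^\theta$, $R_u=P\Lambda_uP^\perp$ and $B=T(\varphi)^{-1}R_\varphi$. Then $\|B\|\le C$. Inserting $P+P^\perp$ between $\Lambda_\varphi$ and $\Lambda_u$ gives a version of Widom's (1976) product formula,
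$$T(\varphi)^{-1}T(\varphi u)=T(u)+B\Lambda_uP.\tag{3}$$
By (1),
$$\|R_u\|_F^2=\sum_l(n-n(l))|u_l|^2\le\varepsilon n\sum_l|l||u_l|^2 .\tag{4}$$
For $u\in V$, the last term in (3) therefore has Frobenius norm at most $C(\varepsilon Mn)^{1/2}\|u\|_2$. Since $\varepsilon M\to0$, part (a) follows from (1) and (3).

For (b), I first show that $B$ is concentrated near the boundary. Replacing $\varphi$ by the translate $\varphi(\cdot+\phi)$ turns $B$ into $B^\phi(x,y)=e^{i(x-y)\cdot\phi}B(x,y)$. Since $\varphi$ is Lipschitz, $\sum|l|^2\varphi_l^2\le C$. The resolvent identity and (4) then give, for $|\phi|\le\pi$,
$$\|B^\phi-B\|_F^2\le C|\phi|^2\|R_\varphi\|_F^2+C\varepsilon n\sum_l|l|\varphi_l^2|e^{il\cdot\phi}-1|^2\le C\varepsilon n|\phi| .$$
The average of $|e^{ij\phi}-1|^2$ over $\phi\in[0,\pi/k]$ is at least one when $|j|\ge k$. Averaging along each coordinate axis yields
$$\sum_{|x-y|\ge k}B(x,y)^2\le C\varepsilon n/k .\tag{5}$$

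Split $B$ into pieces $B_j$, holding the entries with $2^j\le|x-y|<2^{j+1}\le1/\varepsilon$, and a remainder. A nonzero entry has $x\in N$ and $y\notin N$, so $\rho(x),\rho(y)\le|x-y|$. By A.1 and (5), $B_j$ has at most $2^{j+1}\varepsilon n$ nonzero rows and as many nonzero columns, and $\|B_j\|_F^2\le C2^{-j}\varepsilon n$. The remainder has squared Frobenius norm at most $C\varepsilon^2n$.

If a matrix $H$ has at most $p$ nonzero rows, or at most $p$ nonzero columns, each of its diagonals has at most $p$ nonzero entries. By the Cauchy–Schwarz inequality,
$$|\operatorname{tr}(H\Lambda_v)|\le\sqrt p\,\|H\|_F\|v\|_2 .\tag{6}$$
By (3), $2(J_\theta-J_*)(u,v)$ is the sum of $\operatorname{tr}(H\Lambda_v)$ over the three matrices
$$H=T(u)B,\qquad H=B\Lambda_uP,\qquad H=B\Lambda_uPB .$$
In each one, split the leftmost $B$ as above. Apply (6) with $p=2^{j+1}\varepsilon n$ to the pieces, and with $p=n$ to the remainder. Each of the $O(\log n)$ terms is at most $C\varepsilon n\|u\|_\infty\|v\|_2$. ∎

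**Lemma 2** *Let $\Gamma$ and $\Gamma'$ be inner products on $V$, with $\Gamma'(u,u)\ge\gamma\|u\|_2^2$. There is an isometry $O:(V,\Gamma')\to(V,\Gamma)$ such that, for all $u$,*
$$\Gamma(Ou-u,Ou-u)^{1/2}\le\gamma^{-1/2}\sup_{v\in V,\ \|v\|_2\le1}|(\Gamma-\Gamma')(u,v)| .$$
*Consequently, for a known $u^0\in V$, an affine bijection not depending on $u$ maps $\mathcal N(u^0+u,\Gamma'^{-1})$ to a law whose total variation distance from $\mathcal N(u^0+u,\Gamma^{-1})$ obeys the same bound.*

**Proof.** Let $A$ be an injective map between Euclidean spaces, with polar factor $Q=A(A^*A)^{-1/2}$. Since $|1-\sqrt x|\le|1-x|$,
$$|Qu-Au|\le|(A^*A-I)u| .\tag{7}$$
Apply this to the identity map from $(V,\Gamma')$ to $(V,\Gamma)$. The affine bijection is $y\mapsto u^0+O(y-u^0)$. ∎

**Lemma 3** *Let $U_1\subset\dots\subset U_p$ be Euclidean spaces and $A:U_p\to\mathbb R^n$ a linear map. Suppose that $\big||Au|^2-|u|^2\big|\le\eta_j|u|^2$ on $U_j$, where $\eta_1\le\dots\le\eta_p\le1/2$. Then there is an isometry $Q:U_p\to\mathbb R^n$ with $|Qu-Au|\le4\sqrt p\,\eta_j|u|$ for all $j$ and all $u\in U_j$.*

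**Proof.** Put $U_0=\{0\}$, and let $\pi_j$ be the projection onto $AU_{j-1}$. For $u\in U_j\ominus U_{j-1}$ and $v\in U_{j-1}$, we have $|\langle Au,Av\rangle|\le\eta_j|u||v|$ and $|Av|\ge|v|/\sqrt2$. Hence $|\pi_jAu|\le\sqrt2\eta_j|u|$.

The map $A_j=(I-\pi_j)A$ is injective on $U_j\ominus U_{j-1}$, and $\|A_j^*A_j-I\|\le\eta_j+2\eta_j^2\le2\eta_j$. On this subspace, define $Q$ as the polar factor of $A_j$. By (7), $|Qu-Au|\le4\eta_j|u|$ there. The ranges of the $A_j$ are mutually orthogonal, so $Q$ is an isometry. Summing over the components of $u$ gives the bound. ∎

The next estimate is of the type known for partial random circulant matrices (Rauhut, Romberg and Tropp, 2012).

**Lemma 4** *Let $g$ be a standard Gaussian vector. Let $G$ and $R$ be matrices of norm at most $C$, and let $\varphi$ be real and even with $\|\varphi\|_\infty\le C$. Put $A(g)u=G\,T(\varphi u)Rg$. Then, for $1\le k\le M$,*
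$$\sup_{u\in V_k,\ \|u\|_2\le1}\Big||A(g)u|^2-E|A(g)u|^2\Big|\prec(nk^d)^{1/2}.$$

**Proof.** Let $w$ be a centred Gaussian vector indexed by $N$, with covariance at most $CI$. Put $\hat w(\lambda)=\sum_tw_te^{it\cdot\lambda}$. For $u\in V_k$ we have $\|u\|_\infty\le(2k+1)^{d/2}\|u\|_2$. By Hölder's inequality, for any $p>2$,
$$|T(\varphi u)w|\le C\|u\hat w\|_2\le C(2k+1)^{d/p}\|u\|_2\|\hat w\|_p .$$
Since $E\|\hat w\|_p^p\le C_pn^{p/2}$ and $p$ is arbitrary,
$$\sup_{u\in V_k,\ \|u\|_2\le1}|T(\varphi u)w|\prec\sqrt n .\tag{8}$$

Let $g'$ be an independent copy of $g$. The vectors $g_{1,2}=(g\pm g')/\sqrt2$ are independent and standard, and
$$|A(g)u|^2-|A(g')u|^2=2\langle A(g_1)u,A(g_2)u\rangle .$$
By Jensen's inequality, it suffices to bound the norm of $\Xi=A(g_1)^*A(g_2)$ on $V_k$. Use the orthonormal cosine basis $(e_i)$ of $V_k$, which has $K\le Ck^d$ elements, each bounded by $\sqrt2$. Given $g_1$, the matrix $\Xi$ is linear in $g_2$, and
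$$E[|\Xi^*u|^2\mid g_1]\le CK|A(g_1)u|^2,\qquad E[|\Xi u|^2\mid g_1]=\sum_i\big|R^*T(\varphi u)G^*A(g_1)e_i\big|^2 .$$
Each vector $G^*A(g_1)e_i$ is Gaussian with covariance at most $CI$. By (8), the suprema of both expressions over $\|u\|_2\le1$ are $\prec Kn$.

Tropp (2012, Theorem 1.5) shows that a $K\times K$ matrix $\Xi$ that is linear in a standard Gaussian vector satisfies
$$\Pr\{\|\Xi\|>x\}\le2Ke^{-x^2/(2v)},\qquad v=\max\{\|E\,\Xi\Xi^*\|,\|E\,\Xi^*\Xi\|\}.$$
Applying this conditionally on $g_1$ gives $\|\Xi\|\prec(Kn)^{1/2}$. ∎

I now split the sample. Let $Z\sim\mathcal N(0,I_n)$ be independent of $X$, and put
$$X'=X+\sigma Z,\qquad\sigma^2=3e^L .$$
The pair $(X',X)$ is equivalent to $X$. For $\vartheta\in\Theta$, write $T=T(e^\vartheta)$ and $H_u=T(e^\vartheta u)$, and define
$$G_1=(T+\sigma^2I)^{-1/2},\qquad G_2=\sigma T^{-1/2}G_1 .$$
Then $G_1^2+G_2^2=T^{-1}$ and $G_1^2\le T^{-1}/4$. The eigenvalues of $G_1$ and $G_2$ lie between two positive constants. By Cauchy's integral formula, both matrices are Lipschitz in $\vartheta$, from the uniform norm to the operator norm. Put
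$$J^{(1)}_\vartheta(u,v)=\tfrac12\operatorname{tr}(H_uG_1^2H_vG_1^2),\qquad J^{(2)}_\vartheta=J_\vartheta-J^{(1)}_\vartheta .$$
We have $J^{(1)}_\vartheta\le J_\vartheta/16$, and for $i=1,2$,
$$|(J^{(i)}_\vartheta-J^{(i)}_{\vartheta'})(u,v)|\le Cn\|\vartheta-\vartheta'\|_\infty\|u\|_2\|v\|_2 .\tag{9}$$

Call $\vartheta$ a *pilot* if it is a statistic taking finitely many values in $\Theta$, and $\Pr_\theta\{\|\vartheta-\theta\|_\infty>\delta\}=O(n^{-c})$ uniformly over the parameter set. In the next lemma, the parameter set may be any subset of $\Theta$.

**Lemma 5**

1. *If a pilot $\vartheta$ is a function of an observation $U$ independent of $X'$, then $(U,X')\approx(U,\mathsf G(J^{(1)}_\vartheta))$.*
2. *If a pilot $\vartheta$ is a function of $X'$, then $(X',X)\approx(X',\mathsf G(J^{(2)}_\vartheta))$.*

*In both cases the Gaussian law is conditional on the first component.*

**Proof.** Let $i=1,2$ denote the case. Condition on the first component, so that $\vartheta$ is known. The constructions below are made for every value of $\vartheta$. The errors are estimated on the event $\mathcal A=\{\|\vartheta-\theta\|_\infty\le\delta\}$, which the first component determines.

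Put $h=\bar\theta-\bar\vartheta$. On $\mathcal A$, $h$ belongs to the known set
$$\mathcal U=\{u\in V:\ \|u\|_\infty\le2\delta,\ \ \|u-\Pi_ku\|_2\le2Lk^{-s}\text{ for all }k\ge1\}.$$

*Step 1: the sample as a diffusion.* Put $\zeta_1=G_1X'$ and $\zeta_2=G_2(X-\sigma^{-1}TZ)$. Given $X'$, the vector $\zeta_2$ is an invertible affine function of $X$. For fixed $\vartheta$, the pair $(\zeta_1,\zeta_2)$ has covariance $I+D$, with blocks
$$D_{jk}=G_jT(e^\theta-e^\vartheta)G_k .$$
On $\mathcal A$ we have $\|D\|\le C\delta$. Since $\delta^2\le n^{-1/2-c}$, also $\|D_{jk}-G_jH_hG_k\|\le Cn^{-1/2-c}$.

The conditional law of $\zeta_i$ is $\mathcal N(\nu,I+F)$. In case 1, $\nu=0$ and $F=D_{11}$. In case 2,
$$\nu=D_{21}(I+D_{11})^{-1}\zeta_1,\qquad F=D_{22}-D_{21}(I+D_{11})^{-1}D_{12}.$$

Let $W^0$ be an independent Brownian bridge in $\mathbb R^n$, and put $W_\tau=\tau\zeta_i+W^0_\tau$ for $0\le\tau\le1$. Observing $W$ is equivalent to observing $\zeta_i=W_1$. The conditional law of $W$ is equivalent to Wiener measure. In its own filtration, $W$ is a Brownian motion with drift
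$$b_\tau=\frac{E[\zeta_i\mid W_\tau]-W_\tau}{1-\tau}=\nu+F(I+\tau F)^{-1}(W_\tau-\tau\nu).$$

Define the observable linear map $A_\tau:V\to\mathbb R^n$ by
$$A_\tau u=G_iH_uz_\tau,\qquad z_\tau=\begin{cases}G_1W_\tau&\text{in case 1,}\\ G_1\zeta_1+G_2W_\tau&\text{in case 2.}\end{cases}$$
Put $r_\tau=|X|+|Z|+|W^0_\tau|$, so that $r_\tau\prec\sqrt n$. The estimates for $D$ give, on $\mathcal A$,
$$|b_\tau-A_\tau h|\le Cn^{-1/2-c}\,r_\tau .\tag{10}$$

*Step 2: a Gaussian shift on the same space.* Put $\Sigma_\tau=\tau G_1^2$ in case 1, and $\Sigma_\tau=G_1^2+\tau G_2^2$ in case 2. Define
$$\Gamma_\tau(u,v)=\operatorname{tr}(H_uG_i^2H_v\Sigma_\tau).$$
Then $\int_0^1\Gamma_\tau\,d\tau=J^{(i)}_\vartheta$. Let $c_\tau=\tau$ in case 1, and $c_\tau=1$ in case 2. By Lemma 1(a), $\Gamma_\tau(u,u)$ lies between two constant multiples of $c_\tau n\|u\|_2^2$. Also, $\Gamma_\tau/c_\tau$ satisfies the Lipschitz bound (9).

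Call a linear map $Q:V\to\mathbb R^n$ *admissible* if $|Qu|^2=\Gamma_\tau(u,u)$ for all $u$. Such maps exist because $\dim V\le n$. They have the form $O\Gamma_\tau^{1/2}$, where $O$ ranges over the compact set of isometries from $(V,\|\cdot\|_2)$ to $\mathbb R^n$. Restrict $O$ to a fixed finite $n^{-2}$-net, and let $Q_\tau$ be the first minimizer of
$$e_\tau(Q)=\sup_{u\in\mathcal U}|Qu-A_\tau u| .$$
The process $Q_\tau$ is progressively measurable and does not involve $\theta$. It minimizes $e_\tau$ over all admissible maps up to an error $n^{-1}$.

Under Wiener measure, $\Psi=\int_0^1Q_\tau^*\,dW_\tau$ has law $\mathcal N(0,J^{(i)}_\vartheta)$, because its quadratic variation is deterministic. By Girsanov's theorem, the law $\tilde P_\theta$ under which $W$ has drift $Q_\tau h$ has density
$$\exp\{\langle h,\Psi\rangle-\tfrac12J^{(i)}_\vartheta(h,h)\}.$$
So $\Psi$ is sufficient for the family $(\tilde P_\theta)$, and under $\tilde P_\theta$ the statistic $\bar\vartheta+(J^{(i)}_\vartheta)^{-1}\Psi$ has law $\mathcal N(\bar\theta,(J^{(i)}_\vartheta)^{-1})$. This family is therefore exactly equivalent to $\mathsf G(J^{(i)}_\vartheta)$.

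The Kullback–Leibler divergence of the true conditional law of $W$ from $\tilde P_\theta$ is the conditional expectation of $\frac12\int_0^1|b_\tau-Q_\tau h|^2d\tau$. By (10) and Pinsker's inequality, it remains to prove that, uniformly in $0<\tau\le1$,
$$1_{\mathcal A}\,\inf_{Q\text{ admissible}}e_\tau(Q)\prec n^{-c}.\tag{12}$$

*Step 3: comparison with the true spectrum.* Any admissible map may be used to prove (12), including one that depends on $\theta$. Let $A^\theta_\tau$ and $\Gamma^\theta_\tau$ be defined as above, from the same $X$, $Z$ and $W^0$, but with $\theta$ in place of $\vartheta$. The Lipschitz bounds give, pathwise on $\mathcal A$,
$$\sup_{u\in\mathcal U}|A_\tau u-A^\theta_\tau u|\le C\delta^2r_\tau\prec\delta^2\sqrt n .\tag{13}$$

The map $A^\theta_\tau$ involves no pilot. Its vector $z_\tau$ is, unconditionally, centred Gaussian with covariance $\Sigma_\tau$ evaluated at $\theta$. Hence $E|A^\theta_\tau u|^2=\Gamma^\theta_\tau(u,u)$, and Lemma 4 applies to $A^\theta_\tau/\sqrt{c_\tau}$.

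Put $k_j=\min(2^j,M)$ for $0\le j\le\lceil\log_2M\rceil$. Equip the spaces $V_{k_j}$ with the inner product $\Gamma^\theta_\tau$. By Lemma 4, the relative errors in Lemma 3 satisfy $\eta_j\prec(k_j^d/n)^{1/2}$. Since $\mu d<1$, they are all at most $1/2$ outside an event whose probability is smaller than any power of $n^{-1}$. That event is negligible in (12), because $e_\tau(Q)\le Cr_\tau+C\sqrt n$ for every admissible $Q$.

Off that event, Lemma 3 gives an isometry $Q^\theta:(V,\Gamma^\theta_\tau)\to\mathbb R^n$ with
$$\sup_{u\in V_{k_j},\ \|u\|_2\le1}|Q^\theta u-A^\theta_\tau u|\prec k_j^{d/2}.$$
Every $u\in\mathcal U$ is a sum of Fourier blocks $u^{(j)}\in V_{k_j}$ with $\|u^{(j)}\|_2\le C\min(\delta,k_j^{-s})$. Since $s>d/2$,
$$\sup_{u\in\mathcal U}|Q^\theta u-A^\theta_\tau u|\prec\sum_jk_j^{d/2}\min(\delta,k_j^{-s})\le C\delta^{1-d/(2s)} .\tag{14}$$

Finally, Lemma 2 and the Lipschitz bound for $\Gamma_\tau$ give an isometry $O:(V,\Gamma_\tau)\to(V,\Gamma^\theta_\tau)$ such that, on $\mathcal A$,
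$$\sup_{u\in\mathcal U}|Q^\theta(Ou-u)|\le C\delta^2\sqrt n .$$
The map $Q^\theta O$ is admissible, and $\delta^2\sqrt n=n^{1/2-2\kappa}$ with $\kappa>1/4$. Together with (13) and (14), this proves (12). ∎

**Lemma 6** *The statistic $\hat\theta$ of Section 2.2 is a pilot on $\Theta$. There is also a pilot on $\Theta$ that is a function of $X'$.*

**Proof.** For $X'$, take the truncated unbiased periodogram
$$\tilde\varphi(\lambda)=\sum_{|l|\le m}\frac{e^{il\cdot\lambda}}{n(l)}\sum_{t,\,t+l\in N}X'_tX'_{t+l}\ -\ \sigma^2 .$$
Its mean is $\Pi_me^\theta$, so its uniform bias is $\prec m^{-s}$. For each $\lambda$, it is a Gaussian quadratic form with variance at most $Cm^d/n\le Cm^{-2s}$.

All moments of a centred Gaussian quadratic form are bounded in terms of its variance. Moreover, trigonometric polynomials of degree $m$ satisfy Nikolskii's inequality $\|u\|_\infty\le C_pm^{d/p}\|u\|_p$. Hence $\|\tilde\varphi-e^\theta\|_\infty\prec m^{-s}$. A minimizer $\vartheta\in\Theta_n$ of $\|e^\vartheta-\tilde\varphi\|_\infty$ therefore satisfies $\|\vartheta-\theta\|_\infty\prec m^{-s}$, and is a pilot because $\kappa<s/(2s+d)$.

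The same argument applies to $\Pi_mY'$, which is Gaussian with mean $\Pi_m\theta$ and pointwise variance at most $Cm^d/n$. ∎

### Part 2. Main Proofs

**Proof of Theorem 1**

Two independent observations $\mathsf G(J)$ and $\mathsf G(J')$ are together exactly equivalent to $\mathsf G(J+J')$, by sufficiency. This also holds conditionally on other data. By Lemma 1(a) and $J^{(1)}_\vartheta\le J_\vartheta/16$, the form $J^{(2)}_\vartheta-J_*/2$ is at least $cn\|\cdot\|_2^2$ for every $\vartheta\in\Theta$.

Let $\vartheta$ be the pilot computed from $X'$. Lemma 5(2), followed by splitting the Gaussian observation, gives
$$\mathcal E_n\approx\big(X',\ \mathsf G(J^{(2)}_\vartheta)\big)\approx\big(X',\ Y',\ \mathsf G(J^{(2)}_\vartheta-J_*/2)\big).$$
Here $Y'=\mathsf G(J_*/2)$ is independent of $X'$.

Let $\hat\theta$ be the pilot computed from $Y'$. Outside an event of probability $O(n^{-c})$, both pilots are within $\delta$ of $\theta$. Apply Lemma 2 conditionally on $(X',Y')$, with $u^0=\Pi_M\hat\theta$. By (9), we may replace $\vartheta$ by $\hat\theta$ in the third component at a cost $C\delta^2\sqrt n$.

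The pair $U=\big(Y',\mathsf G(J^{(2)}_{\hat\theta}-J_*/2)\big)$ is now independent of $X'$, and it determines $\hat\theta$. Lemma 5(1) gives
$$\mathcal E_n\approx\big(Y',\ \mathsf G(J^{(2)}_{\hat\theta}-J_*/2),\ \mathsf G(J^{(1)}_{\hat\theta})\big).$$
The last two components are independent given $Y'$. Merging them yields $\mathcal H_n$. ∎

**Proof of Theorem 2**

Condition on $Y'$ in $\mathcal H_n$, and put $h=\bar\theta-\Pi_M\hat\theta$. Outside an event of probability $O(n^{-c})$, we have $\|h\|_\infty\le2\delta$.

By Lemma 1(b) and Lemma 2, the second stage may be replaced by $\mathsf G(J_*/2)$ at a cost
$$C\varepsilon\delta\sqrt n\log n=O(n^{1/2-\xi-\kappa}\log n)=O(n^{-c}).$$
The two stages then merge into $\mathsf G(J_*)$, which is model (2) restricted to $|l|\le M$. The remaining observations in (2) are within total variation $\sqrt n\|\theta-\bar\theta\|_2=O(n^{-c})$ of pure noise. They can therefore be discarded or simulated. ∎

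**Proof of Theorem 3**

Part 1 is Theorem 2. For part 2, I pose the same decision problem around two different spectra. A linear Gaussian model cannot tell the two problems apart, but the sample can.

*Step 1: a family of perturbations.* I use periodized scaling functions of Meyer's (1992) type. Let $\chi$ be smooth, even and supported in $(-1,1)$, with $\sum_k\chi(x+k)^2=1$. Put
$$g(x)=m^{-1/2}\sum_l\chi(l/m)e^{ilx},\qquad g_j(\lambda)=\prod_{r=1}^dg(\lambda_r-2\pi j_r/m),\quad j\in(\mathbb Z/m\mathbb Z)^d .$$
The $g_j$ are real and orthonormal, and $g_j(-\lambda)=g_{-j}(\lambda)$. Summation by parts gives $|g(x)|\le C\sqrt m(1+m|x|)^{-2}$ on $[-\pi,\pi]$, so $\sum_j|g_j|\le Cm^{d/2}$.

Write $\lambda=(\lambda_1,\lambda')$. For the $K\asymp m^d$ indices with $0<j_1<m/2$, define
$$\psi_j(\lambda)=\cos(8m\lambda_1)\,(g_j+g_{-j})(4\lambda_1,\lambda').$$
These functions are even and orthonormal. Their lags satisfy $l_1\in4\mathbb Z$, $4m<|l_1|<12m$, and $|l_r|<m$ for $r\ge2$.

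Let $w_j$ have Fourier coefficients $(\psi_j)_l/\sqrt{n(l)}$, and put $u_j=(1+\cos\lambda_1)w_j$. The count $n(l)=\prod_r(n_1-|l_r|)$ is affine in $l_1$ on each side of zero. So for $w$ in the span of the $w_j$ and $u=(1+\cos\lambda_1)w$,
$$J_*(u,u)=\tfrac34\sum_ln(l)w_l^2 .\tag{15}$$
In particular, the $u_j$ are $J_*$-orthogonal and $J_*(u_j,u_j)=3/4$.

On polynomials of degree at most $12m$, the multiplier $|l_r|/(12m)$ is the identity minus a Fejér mean. Hence the multiplier $|l_r|/n_1$ has norm at most $24m/n_1\to0$ for the uniform norm. By the binomial series, the multiplier $(n/n(l))^{1/2}$ is bounded for the uniform norm. Therefore the functions
$$h_\omega=\alpha\sum_j\omega_ju_j,\qquad\omega\in\{-1,1\}^K,$$
satisfy $\|h_\omega\|_\infty\le C\alpha(m^d/n)^{1/2}\le C\alpha m^{-s}$ and $\|h_\omega\|_{(s)}\le C\alpha$.

Let $\vartheta=-\log|1+ae^{i\lambda_1}|^2$. Fix $\alpha>0$ and $0<a\le1/4$ so small that all $h_\omega$ and $\vartheta+h_\omega$ belong to $\Theta$. On these two families, the constants $0$ and $\vartheta$, respectively, are pilots. Both parts of Lemma 5 then show that
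$$\mathcal E_n\approx\mathsf G(J_*)\ \text{ on }\{h_\omega\},\qquad\mathcal E_n\approx\mathsf G(J_\vartheta)\ \text{ on }\{\vartheta+h_\omega\}.\tag{16}$$

*Step 2: the information at $\vartheta$.* Under $\vartheta$, the lines in the first direction are independent autoregressions with coefficient $-a$. Column $y$ of the matrix $B$ in (3) holds the coefficients of the best predictor of $X_y$ from the sample. Thus the only nonzero entries of $B$ are
$$B\big((n_1,t'),(n_1+k,t')\big)=B\big((1,t'),(1-k,t')\big)=(-a)^k,\qquad k\ge1,$$
where $t'\in\{1,\dots,n_1\}^{d-1}$.

Take $u=(1+\cos\lambda_1)w$ as in (15), and put $n'(l')=\prod_{r\ge2}(n_1-|l_r|)$. The two faces contribute equally, and (3) gives
$$2(J_\vartheta-J_*)(u,u)=4\sum_{l'}n'(l')\sum_{k\ge1}(-a)^k\sum_{j\ge0}u_{(j+k,l')}u_{(j,l')}+\operatorname{tr}\{(B\Lambda_uP)^2\}.$$
The last trace involves only pairs of sites on the same face. Since $u_l=0$ for $|l_1|\le m$, it is $O(n_1^{d-1}a^m\|u\|_2^2)$, which is $o(J_*(u,u)/n_1)$.

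Fix $l'$ and put $x=\sum_{j>0}w_{(j,l')}^2$. The inner sum over $j$ equals $x$ when $k=1$. For $k\ge2$, it is at most $3x/2$ in absolute value. So the sum over $k$ is at most
$$\Big(-a+\frac{3a^2}{2(1-a)}\Big)x\le-\frac a2\,x .$$
Since $w$ is even and $n'(l')\ge n(l)/n_1$, identity (15) gives
$$\sum_{l'}n'(l')\sum_{j>0}w^2_{(j,l')}\ge\frac{2}{3n_1}J_*(u,u).$$
Hence, on the span of the $u_j$,
$$J_\vartheta\le\Big(1-\frac a{2n_1}\Big)J_* .\tag{17}$$

*Step 3: the decision problem.* Draw $\omega$ uniformly. A guess succeeds if it differs from $\omega$ in at most $k$ coordinates.

Suppose one observes independent variables $\mathcal N(\beta\omega_j,1)$ with $\beta>0$. The posterior is a product measure, so guessing by the signs makes the number of errors stochastically smallest. The best success probability is therefore $\Pr\{\mathrm{Bin}(K,\Phi(-\beta))\le k\}$, where $\Phi$ is the standard normal distribution function.

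Around $0$, the Gaussian experiment in (16) reduces to this one with $\beta=\alpha\sqrt3/2$. Around $\vartheta$, by (17), it is no more informative than this one with $\beta'=\beta(1-a/(2n_1))^{1/2}$.

Put $p=\Phi(-\beta)$ and $p'=\Phi(-\beta')$, so that $p'-p\ge c/n_1$. Binomial laws have monotone likelihood ratios, so some $k$ attains the total variation distance between $\mathrm{Bin}(K,p)$ and $\mathrm{Bin}(K,p')$. That distance is at least one minus their Hellinger affinity, hence at least $1-\exp(-cK/n_1^2)$. By (16), the best success probabilities of $\mathcal E_n$ on the two families differ by at least $1-\exp(-cK/n_1^2)-o(1)$.

In a linear Gaussian model these two probabilities are equal, since the known vector $A\vartheta$ can be subtracted from the observation. Therefore
$$2\Delta(\mathcal E_n,\mathcal L_n)\ge1-\exp(-cK/n_1^2)-o(1).$$
Finally, $K/n_1^2\asymp n^{d/(2s+d)-2/d}$. This is bounded away from zero when $s\le d(d-2)/4$, and it diverges when the inequality is strict. ∎

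The same family justifies the remark after Theorem 2. Steps 1 and 3 need only $s>d/2$. If $n(l)$ is replaced by $n$ in (2), the information on the span of the $u_j$ becomes at least $(1+m/n_1)J_*$. Comparing that model with $\mathcal E_n$ on $\{h_\omega\}$, Step 3 bounds their distance below by $1-\exp(-cKm^2/n_1^2)-o(1)$. This does not tend to zero when $s\le d^2/4$.
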